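# A Polynomial-Time Approximation Scheme for Novel Class Detection Under Shifts of Latent Log-Concave Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained learning detects a novel class under distribution shift by flagging as much new data as possible while flagging at most a fraction $\beta$ of old data. The rule has a statistical guarantee, but solving it is intractable in general.

We give an algorithm that competes with all Boolean functions of a fixed number of halfspaces. For every fixed accuracy $\varepsilon$, its running time is polynomial in the dimension, the number $K$ of latent subgroups, and $1/\beta$. Its recall is within $\varepsilon$ of the constrained optimum. On every mixture of $K$ log-concave distributions, its false alarm rate is at most $\varepsilon$ above the largest rate that a level-$\beta$ test can have there.

It therefore attains the risk bound of constrained learning, up to $O(\varepsilon)$, whenever the non-novel part of the new data is such a mixture and all rare events in the old data remain rare. The old data and the novel class are otherwise arbitrary. The detector is randomized and improper, and the exponent of the polynomial is not explicit.

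## 1 INTRODUCTION

Suppose a hospital starts receiving many patients of a kind it seldom saw before. They may have a new disease. They may also belong to a familiar but uncommon subgroup, redirected from a clinic that has closed. A monitoring system should distinguish these situations even though nobody has labelled the subgroups.

Wald and Saria [2023] propose a rule for this problem: among classifiers that flag at most a fraction $\beta$ of past data, choose the one that flags the most current data. They bound its risk under their *Scarcity-of-Unicorns* assumption, which limits how frequent a formerly rare event can become. They also argue that the rule avoids harder intermediate tasks, such as clustering and density ratio estimation. Their theorem assumes an exact solution of a nonconvex program, so it leaves open whether this advantage holds computationally.

There are two obstacles. First, the latent subgroups cannot in general be learned efficiently, even if they are Gaussian. Second, an additive approximation to the constraint is too weak. A detector with false positive rate $\beta+\varepsilon$ may flag all of a subgroup of prevalence $\varepsilon$, and that subgroup may dominate after the shift. Shrinking $\varepsilon$ to the prevalence of the rarest subgroup moves that prevalence into the exponent of known running times.

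We overcome both obstacles for log-concave subgroups and their bounded reweightings. All results below hold for fixed accuracy, a fixed number of halfspaces and a fixed reweighting bound.

- We give a polynomial-time algorithm with near-optimal recall that controls false alarms on **all** mixtures of $K$ such subgroups at once (Theorem 3.2). It makes no assumption on the distributions it samples from, and the exponent of its running time is independent of $K$ and $\beta$.
- When the non-novel target data form such a mixture, we obtain the risk bound of constrained learning (Corollary 3.3). For a nearly separable novel class, this covers arbitrary changes in the prevalences of polynomially many unlabelled subgroups, each of inverse-polynomial source prevalence (Corollary 5.1).
- We deduce agnostic learning under mixtures of polynomially many log-concave distributions, with no separation or conditioning assumption (Corollary 5.2).

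## 2 PROBLEM SETTING

We observe independent samples from a source $P_{\mathcal S}$ and a target
$$P_{\mathcal T}=(1-\alpha)P_{\mathcal T,0}+\alpha P_{\mathcal T,1}$$
on $\mathbb R^d$. Here $P_{\mathcal T,1}$ is the novel class, $P_{\mathcal T,0}$ is the shifted background, and $\alpha$ is unknown. Write $P(g)=\mathbb E_{x\sim P}\,g(x)$.

A *detector* is a measurable function $f:\mathbb R^d\to[0,1]$, interpreted as the probability of flagging a point. We call $P_{\mathcal T}(f)$ its recall. Its risk is
$$R(f)=(1-\alpha)P_{\mathcal T,0}(f)+\alpha P_{\mathcal T,1}(1-f)=\alpha-P_{\mathcal T}(f)+2(1-\alpha)P_{\mathcal T,0}(f).\tag{1}$$

Let $\mathcal H_r$ be the class of Boolean functions of $r$ affine halfspaces. The constrained learning rule has population value
$$\mathrm{opt}_\beta=\sup\{P_{\mathcal T}(h):h\in\mathcal H_r,\ P_{\mathcal S}(h)\le\beta\}.\tag{2}$$
Its motivating example is latent subpopulation shift,
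$$P_{\mathcal S}=\sum_{i=1}^K\gamma_iG_i,\qquad P_{\mathcal T,0}=\sum_{i=1}^K\hat\gamma_iG_i.\tag{3}$$

**Definition 2.1.** A distribution $G$ is *$\Gamma$-tame* if $G\le\Gamma\mu$ for some log-concave probability measure $\mu$, possibly supported on an affine subspace. Let $\mathcal M_{K,\Gamma}$ be the set of mixtures of at most $K$ such distributions.

The case $\Gamma=1$ includes all Gaussians and uniform distributions on convex bodies. Larger $\Gamma$ allows any selection mechanism that retains at least a $1/\Gamma$ fraction of a log-concave subgroup.

### 2.1 WHAT EARLIER ALGORITHMS REQUIRE

**No shift, or labelled subgroups.** Classical positive-unlabelled learning assumes $P_{\mathcal T,0}=P_{\mathcal S}$ [Elkan and Noto, 2008, Blanchard et al., 2010]. Garg et al. [2022] allow (3) but observe subgroup labels in the source. Chung et al. [2024] extend constrained detection to graphs.

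**A single structured distribution.** Polynomial approximation gives agnostic learners under one log-concave marginal [Kalai et al., 2008, Kane et al., 2013]. Recent advances include robust and proper learning in that setting [Diakonikolas et al., 2026b, Zheng, 2026], and reliable learning with a Gaussian reference [Diakonikolas et al., 2026a]. Lee et al. [2026] allow a bounded density ratio to a reference distribution, with a polynomial degree that depends on the ratio. These guarantees do not cover mixtures whose components have arbitrary locations and scales.

**A recoverable mixture.** Blais et al. [2010] handle mixtures of a constant number of product distributions. Blanc et al. [2023] handle distributions described by shallow decision trees. Learning the mixture first is too expensive in our setting: density estimation for $K$ Gaussians has statistical query complexity $d^{\Omega(K)}$ in sufficiently high dimension [Diakonikolas et al., 2017].

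## 3 THE RATE OF RARE EVENTS AND AN EFFICIENTLY ATTAINABLE ERROR BOUND

**Definition 3.1.** The *unicorn rate* of a distribution $M$ at level $\beta$ is
$$u_\beta(M)=\sup\{M(g):\ g:\mathbb R^d\to[0,1],\ P_{\mathcal S}(g)\le\beta\}.$$

This is the best bound on false alarms under $M$ that follows from the level constraint alone. If $M\le\Lambda P_{\mathcal S}$, then $u_\beta(M)\le\Lambda\beta$. The supremum is over all tests, so it corresponds to the all-events divergence in footnote 3 of Wald and Saria [2023].

### 3.1 THE MAIN GUARANTEE

Running times count real arithmetic operations, including square roots, exponentials and Gaussian draws.

**Theorem 3.2.** *Fix $r\ge1$, $\Gamma\ge1$ and $\varepsilon\in(0,1)$. There are a constant $C=C(r,\Gamma,\varepsilon)$ and a randomized algorithm with the following property. It receives $K$, $\beta\in(0,1]$, $\delta\in(0,1/2)$, and samples from arbitrary distributions $P_{\mathcal S},P_{\mathcal T}$ on $\mathbb R^d$. It uses at most $(dK/(\beta\delta))^C$ samples and operations, and outputs a detector $f$ that can be evaluated within the same bound. With probability at least $1-\delta$,*
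$$P_{\mathcal T}(f)\ge\mathrm{opt}_\beta-\varepsilon\tag{4}$$
*and*
$$M(f)\le u_\beta(M)+\varepsilon\qquad\text{for every }M\in\mathcal M_{K,\Gamma}.\tag{5}$$

The proof is in Appendix A. Substituting (4) and (5) into (1) gives the risk bound.

**Corollary 3.3.** *Suppose $P_{\mathcal T,0}\in\mathcal M_{K,\Gamma}$. On the same event, every $h\in\mathcal H_r$ with $P_{\mathcal S}(h)\le\beta$ satisfies*
$$R(f)\le R(h)+2(1-\alpha)\big[u_\beta(P_{\mathcal T,0})-P_{\mathcal T,0}(h)\big]+3\varepsilon.\tag{6}$$

**Takeaways from Theorem 3.2.** Suppose $2|P_{\mathcal T,0}(g)-P_{\mathcal S}(g)|\le\varepsilon_{\rm shift}$ for all tests $g$ of level $\beta$. Then (6) gives
$$R(f)\le R(h)+2\varepsilon_{\rm shift}+2(\beta-P_{\mathcal S}(h))+3\varepsilon.$$
This has the form of the bound that Wald and Saria prove for an exact optimizer.

We do not claim that $P_{\mathcal S}(f)\le\beta$. Statement (5) says that no structured shift can expose a violation of this constraint by more than $\varepsilon$, which is all the risk bound needs. The statement remains informative when $\beta$ is polynomially small and $\varepsilon$ is constant. For example, the target background may make up an inverse-polynomial fraction of an otherwise arbitrary source.

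## 4 COLSA: CONSTRAINED LEARNING WITH SUBGROUP AUDITS

The method repeatedly asks whether some hidden subgroup is flagged too often. It may be unable to find that subgroup. Instead it finds a reweighting of the source sample that is also flagged too often, and on which every $h\in\mathcal H_r$ has an accurate polynomial upper bound. This is enough to correct the detector.

From now on, $\eta=\varepsilon/20$ and $\Gamma'=\Gamma/\eta$, and *tame* means $\Gamma'$-tame. Constants, including those in $O(\cdot)$ and the exponents of polynomials, depend only on $r,\Gamma,\varepsilon$.

**Regular reweightings.** Regard the coefficients of an affine function $s(x)=w_0+\langle w,x\rangle$ as indeterminates. Then $G(s^j)$ is a polynomial in those coefficients. A *pseudo-expectation* of degree $2k$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ that maps $1$ to $1$ and is nonnegative on squares.

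For a finitely supported distribution $\nu$, define
$$E_\nu=\{x:\ s(x)^2\le(d+1)\,\nu(s^2)/\eta\ \text{ for every affine }s\}.$$
Let $\ell_1,\dots,\ell_m$, with $m\le d+1$, be an orthonormal basis of the affine functions in $L^2(\nu)$. Then $E_\nu$ is the ellipsoid $\sum_i\ell_i^2\le(d+1)/\eta$ within the affine hull of the support. Markov's inequality gives $\nu(E_\nu)\ge1-\eta$.

**Lemma 4.1.** *There are an even $k\ge4$, a univariate polynomial $\Theta$ of degree at most $k$, and $C_0\ge1$ with the following properties. Call $\nu$* regular *if $\nu(\Theta(s))\le1$ for every affine $s$ with $\nu(s^2)=1$.*

*(a) If $\nu$ is regular and $h\in\mathcal H_r$, there is a polynomial $p$ of degree at most $k$ with $h\le p\le C_0d^k$ on $E_\nu$ and $\nu(\mathbf 1_{E_\nu}(p-h))\le\eta$.*

*(b) If $G$ is tame and a degree-$2k$ pseudo-expectation satisfies $|\tilde{\mathbb E}[G(s^2)^j]-1|\le1/k$ for $1\le j\le k/2$, then $\tilde{\mathbb E}\,G(\Theta(s))\le1/2$.*

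Checking moments to certify polynomial approximation follows testable learning [Rubinfeld and Vasilyan, 2023, Gollakota et al., 2023]. Part (b) is a form of certifiable anti-concentration [Karmalkar et al., 2019, Raghavendra and Yau, 2020].

### 4.1 AUDITING WITHOUT CLUSTERING

Let $X$ be a list of $N$ points, and let $U$ be uniform on it. A distribution $\hat G$ on $X$ is *$\tau$-faithful* if there is a tame $G$ such that
$$|\hat G(q)-G(q)|\le\tau\,G(q^2)^{1/2},\qquad \hat G(q^2)\le2G(q^2)$$
for all polynomials $q$ of degree at most $k$.

The next lemma is the central step. If a reweighting cannot be made regular, one computable feature map distinguishes it from every tame subgroup.

**Lemma 4.2 (Probe).** *There are a constant $\tau\in(0,1)$ and a $\mathrm{poly}(N,d)$-time procedure that, given a full-support distribution $\lambda$ on $X$, returns one of the following:*

- *a regular $\nu$ with $\nu\le2\lambda$ and $\|\nu-\lambda\|_1\le\eta$;*
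- *a map $v$ from $X$ to a Euclidean unit ball with $\|\hat G(v)-\lambda(v)\|\ge\tau/2$ for every $\tau$-faithful $\hat G$.*

In the second case, a random projection of $v$ moves $\lambda$ towards any given subgroup with constant probability. A subgroup of mass $\gamma$ needs only $O(\log(1/\gamma))$ such moves, so all of them succeed with inverse-polynomial probability.

**Lemma 4.3 (Search).** *Given $\varphi:X\to[-1,1]$, a threshold $t$ and $\gamma\in(0,1/2]$, a $\mathrm{poly}(N,d,1/\gamma,1/\delta)$-time procedure either fails or returns a regular $\nu$ with*
$$\nu(\varphi)\ge t-2\eta,\qquad \nu\le BU,\qquad B=\gamma^{-O(1)}.$$
*If some $\tau$-faithful $\hat G\le U/\gamma$ has $\hat G(\varphi)\ge t$, it fails with probability at most $\delta$.*

Finally, we turn these reweightings into functions on $\mathbb R^d$. Set $\Pi=(1-\eta)P_{\mathcal T}+\eta P_{\mathcal S}$.

**Lemma 4.4 (Audit).** *There are $D=\mathrm{poly}(K/\beta)\ge1$ and a procedure that, given a detector $f$, returns either PASS or an efficiently evaluable $\phi:\mathbb R^d\to[0,D]$. It uses $\mathrm{poly}(d,K,1/\beta,1/\delta)$ fresh samples, operations and evaluations of $f$. Fix $h\in\mathcal H_r$ with $P_{\mathcal S}(h)\le\beta$. With probability at least $1-\delta$:*

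- *if it returns PASS, then $f$ satisfies (5);*
- *if it returns $\phi$, then $\Pi(\phi\,(f-h))\ge\eta$.*

**Algorithm 1** CoLSA

1. Set $f_1\equiv0$, $\theta=\eta/D^2$ and $T=\lceil D^2/\eta^2\rceil+1$.
2. For $t=1,\dots,T$, audit $f_t$ with confidence parameter $\delta/(2T)$.
   - On PASS, record $f_t$ and set $f_{t+1}=\min(1,f_t+\theta)$.
   - On output $\phi$, set $f_{t+1}=\max(0,f_t-\theta\phi)$.
3. Return the recorded detector with the largest mean on a fresh target sample.

The outer loop is Polyak's [1967] switching subgradient method. Correcting a model against distinguishing tests follows Trevisan et al. [2009] and Hébert-Johnson et al. [2018]. Probe builds on outlier filtering [Diakonikolas et al., 2016] and sum-of-squares moment certificates [Kothari and Steinhardt, 2017]. It uses the record of what the filter removed as its feature map.

## 5 CONSEQUENCES

Throughout this section, $r$, $\Gamma$ and $\varepsilon$ are fixed.

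**Corollary 5.1 (Arbitrary subpopulation shift).** *Assume (3), with every $G_i$ being $\Gamma$-tame and every $\gamma_i\ge\gamma$ for a known $\gamma>0$. The weights $\hat\gamma_i$ and the novel class are arbitrary. In time $\mathrm{poly}(d,1/\gamma,1/\delta)$ one can compute $f$ such that, with probability at least $1-\delta$,*
$$\max_iG_i(f)\le2\varepsilon,\qquad R(f)\le\inf\{R(h):h\in\mathcal H_r,\ P_{\mathcal S}(h)\le\varepsilon\gamma\}+5\varepsilon.$$

*Proof.* There are at most $1/\gamma$ subgroups. Each $G_i$, and hence $P_{\mathcal T,0}$, is at most $P_{\mathcal S}/\gamma$. Apply (5) and (6) with $\beta=\varepsilon\gamma$. ∎

Since $|P_{\mathcal T}(f)-\alpha|\le R(f)$, this also estimates the mixture proportion when the novel class is separable.

**Corollary 5.2 (Agnostic learning).** *Suppose the features have a distribution in $\mathcal M_{K,\Gamma}$ and the binary labels are arbitrary. In time $\mathrm{poly}(d,K,1/\delta)$ one can compute, with probability at least $1-\delta$, a randomized classifier whose error is within $6\varepsilon$ of the best in $\mathcal H_r$.*

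*Proof.* Let $\pi=\Pr[y=1]$. If $\pi<\varepsilon$, the zero classifier suffices, so we include it as a candidate. Otherwise take the marginal as source and the positive class as target. The error of $f$ is $\pi+P_{\mathcal S}(f)-2\pi P_{\mathcal T}(f)$.

Run the algorithm for each $\beta$ in an $\varepsilon$-grid of $(0,1]$. For a comparator $h$, some grid point lies in $[P_{\mathcal S}(h),P_{\mathcal S}(h)+\varepsilon]$. There, (4) and (5) with $M=P_{\mathcal S}$ give excess error at most $4\varepsilon$. Selecting by validation costs another $2\varepsilon$. ∎

**The shift term is necessary.** Let $\beta\le b\le1/2$ and $\gamma=\beta/b$. Take
$$P_{\mathcal S}=(1-\gamma)\,\mathrm{Unif}[-2,-1]+\gamma\,\mathrm{Unif}[0,1],\qquad P_{\mathcal T}=\mathrm{Unif}[0,1].$$
These data are consistent with there being no novel class, and also with the novel class being the interval $(1-b,1]$. In both cases the background is log-concave, a feasible halfspace has zero risk, and $(1-\alpha)u_\beta(P_{\mathcal T,0})\le b$. The two risks of any detector sum to at least $b$. So the shift term in (6) is optimal up to a factor of four.

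## 6 DISCUSSION, LIMITATIONS AND FUTURE WORK

Wald and Saria's argument against solving intermediate problems has a computational counterpart. At fixed accuracy, a novel class can be detected against a log-concave mixture in polynomial time, without learning that mixture.

Two restrictions are unavoidable under standard hardness assumptions. By Corollary 5.2, a running time polynomial in $1/\varepsilon$ would contradict the subexponential hardness of Learning with Errors, already for one Gaussian [Diakonikolas et al., 2023]. Allowing arbitrary $M$ in (5) would give distribution-free agnostic learning of halfspaces, which is hard under a random XOR refutation assumption [Daniely, 2016].

Other limitations come from our method. The constant $C(r,\Gamma,\varepsilon)$ is obtained by compactness, and we make no claim of practicality. The detector lies outside $\mathcal H_r$, so we need rare events to be controlled for all tests. This is stronger than the class-relative Assumption 3.2 of Wald and Saria. Explicit exponents, discrete features and nonlinear boundaries are natural next questions.

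## A PROOFS

### A.1 MOMENT INEQUALITIES

Write $A\preceq A'$ if $A'-A$ is a sum of squares of polynomials in the coefficients of $s$. Sums of squares are closed under products and, at bounded degree, under averages. Nonnegative univariate polynomials, binary forms and quadratic forms are sums of squares.

If $A$ is a random sum of squares and $A'$ is an independent copy, then
$$\mathbb EA^{j+1}-\mathbb EA^j\,\mathbb EA=\tfrac12\,\mathbb E\Big[(A-A')^2\sum_{i<j}A^iA'^{\,j-1-i}\Big]\succeq0.$$
Induction gives Jensen's inequality in the form $(\mathbb EA)^j\preceq\mathbb EA^j$.

We use two results about an arbitrary log-concave probability measure $\mu$.

**Fact A.1** [Storozhenko, 2026, Theorem 1.3 and its corollary, building on Letwin, 2026]. There is a universal $C$ such that, for all $j\ge1$,
$$\mu\big((s-\mu(s))^{2j}\big)\preceq(Cj)^{2j}\,\mathrm{Var}_\mu(s)^j.$$

**Fact A.2** [Carbery and Wright, 2001]. Let $q$ have degree at most $j$ and $\mu(q^2)=1$. Then $\mu(q^4)\le C_j$ and $\mu(|q|\le t)\le C_jt^{1/j}$ for all $t>0$, where $C_j$ depends only on $j$.

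Now let $G\le\Gamma'\mu$. Choose $t$ in Fact A.2 so that $G(|q|\le t)\le1/2$. By homogeneity,
$$\mu(q^2)\le C_{j,\Gamma'}\,G(q^2)\qquad\text{whenever }\deg q\le j.\tag{7}$$
For $j=1$ this is an inequality between quadratic forms, so
$$G(s^2)/\Gamma'\preceq\mu(s^2)\preceq C\,G(s^2).\tag{8}$$

We have $s^{2j}\preceq4^j\big(\mu(s)^{2j}+(s-\mu(s))^{2j}\big)$. Both $\mu(s)^2$ and $\mathrm{Var}_\mu(s)$ are $\preceq\mu(s^2)$. Fact A.1 therefore gives $\mu(s^{2j})\preceq(Cj)^{2j}\mu(s^2)^j$. With Jensen's inequality, (8) and a larger $C$, we obtain
$$G(s^2)^j\preceq G(s^{2j})\preceq\Gamma'\mu(s^{2j})\preceq(Cj)^{2j}\,G(s^2)^j\qquad(j\ge1).\tag{9}$$

**Lemma A.3.** *For fixed $k$ and $\tau\in(0,1)$, the empirical distribution of $n$ samples from a tame $G$ is $\tau$-faithful with probability at least $1-O(d^{2k}/n)$.*

*Proof.* Take an orthonormal basis of the polynomials of degree at most $k$ in $L^2(G)$, starting with the constant $1$. Polynomials that vanish in $L^2(G)$ almost surely vanish on the sample. By Fact A.2 and (7), each basis element has fourth moment $O(1)$.

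The empirical Gram matrix thus has expected squared Frobenius distance $O(d^{2k}/n)$ from the identity. Distance at most $\tau$ implies both faithfulness conditions. Apply Markov's inequality. ∎

### A.2 PROOF OF LEMMA 4.1

Call $(G,\tilde{\mathbb E})$ *$k$-normalized* if it satisfies the hypothesis of part (b), in any dimension. A *limit law* is a probability measure $\rho$ on $\mathbb R$ such that
$$\rho(y^j)=\lim_n\tilde{\mathbb E}_nG_n(s^j)\qquad\text{for all }j,$$
for some $k_n$-normalized pairs with $k_n\to\infty$.

We use a classical solution of the moment problem [Nussbaum, 1965]. Suppose a linear functional $L$ on $\mathbb R[y_1,\dots,y_m]$ is nonnegative on squares, with $L(1)=1$ and $L(y_i^{2j})\le(Cj)^{2j}$ for all $i,j$. Then $L$ is integration against a unique probability measure, which has an exponential moment. For any finite measure with an exponential moment, polynomials are dense in $L^p$ for $p<\infty$.

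By (9), every sequence of pairs as above has a subsequence with a limit law, and every limit law satisfies $\rho(y^{2j})\le(Cj)^{2j}$. Hence there is $c_0>0$ with $\rho(e^{c_0|y|})\le4$ for all limit laws. Steps 1–4 show that no limit law has an atom at zero.

**Step 1: pass to log-concave measures.** Fix a limit law $\rho$ and its defining sequence, with $G_n\le\Gamma'\mu_n$. By (9), along a subsequence the numbers $\tilde{\mathbb E}_n\mu_n(s^j)$ converge to the moments of a law $\rho'$ with $\rho'(y^{2j})\le(Cj)^{2j}$.

For every polynomial $q$ we have $\rho(q^2)\le\Gamma'\rho'(q^2)$. Density in $L^2(\rho+\rho')$ gives $\rho\le\Gamma'\rho'$. It suffices to prove $\rho'(\{0\})=0$.

Normalization implies $\tilde{\mathbb E}_n(G_n(s^2)-1)^2\to0$. By (8) and Cauchy–Schwarz, every polynomial $q$ therefore satisfies
$$\liminf_n\tilde{\mathbb E}_n\big[q(\mu_n(s^2))^2\,(\Gamma'\mu_n(s^2)-1)\big]\ge0.\tag{10}$$
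Convolving $\mu_n$ with a narrow Gaussian and conditioning on a large ball changes its first $2k_n$ moments as little as desired. We may thus assume that $\mu_n$ has a compactly supported density, while preserving $\rho'$ and (10).

**Step 2: localize.** Fix $n$ and write $\mu=\mu_n$. Stochastic localization [Eldan, 2013, Section 2] provides random log-concave probability measures $\mu_t\ll\mu$, with $\mu_0=\mu$, such that for every polynomial $q$,
$$d\mu_t(q)=\langle\mu_t(q\,\hat x_t),dW_t\rangle.$$
Here $W$ is a Brownian motion, and $\hat x_t$ is $x$ centred and whitened under $\mu_t$. Each $\mu_t(q)$ is a bounded martingale. Following Storozhenko [2026], we apply Itô's formula coefficientwise.

Put $m_t=\mu_t(s)$ and $S_t=\mu_t(s^2)$. The quadratic variation of $m_t$ has rate $S_t-m_t^2$, so
$$\mathbb E(S_T-m_T^2)=e^{-T}(S_0-m_0^2).\tag{11}$$
The quadratic variation of $S_t$ has rate $|y_t|^2$, where $y_t=\mu_t(s^2\hat x_t)$. For a constant $C_1\ge1$,
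$$|y_t|^2\preceq\mu_t(s^4)\preceq C_1S_t^2.\tag{12}$$
The first difference equals $\mu_t\big((s^2-\langle y_t,\hat x_t\rangle)^2\big)$, and the second inequality is (9).

Let $\mathbb E_t$ denote expectation given the process up to time $t$. For $0<\theta\le1$ and $u\in[t,t+\theta]$, Itô's formula and (12) give
$$\frac d{du}\mathbb E_tS_u^4\preceq6C_1\mathbb E_tS_u^4,$$
$$\frac d{du}\mathbb E_t(S_u-S_t)^4\preceq6C_1\mathbb E_t\big[(S_u-S_t)^2S_u^2\big]\preceq3C_1\big(\theta^{-1}\mathbb E_t(S_u-S_t)^4+\theta\,\mathbb E_tS_u^4\big).$$
Multiplying by integrating factors and integrating, we obtain
$$\mathbb E_t(S_{t+\theta}-S_t)^4\preceq C_2\,\theta^2S_t^4.\tag{13}$$

**Step 3: take a joint limit.** Fix $T$ and $\theta=T/l\le1$, with $l$ an integer. Define $L_n$ on monomials in $Z,Z',\sigma_0,\dots,\sigma_l$ as follows. A monomial that is odd in some $\sigma_i$ gets value zero. Otherwise substitute
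$$Z=s(x)\text{ with }x\sim\mu_T,\qquad Z'=m_T,\qquad \sigma_i^2=S_{i\theta},$$
average over $x$ and the process, and apply $\tilde{\mathbb E}_n$.

Each $S_t$ is a sum of squares, so $L_n$ is nonnegative on any fixed square once $n$ is large. By Jensen's inequality, the $2j$-th moment of each variable is at most $\tilde{\mathbb E}_n\mu_n(s^{2j})$. Repeated Cauchy–Schwarz bounds the mixed moments.

A subsequence of $L_n$ therefore converges to the moments of actual random variables, with $Z\sim\rho'$. Write $\bar S_i=\sigma_i^2$.

Inequalities (12) and (13) remain valid after multiplication by the square of any polynomial in the conditioning variables. By density in $L^4$ and symmetry in the $\sigma_i$, these polynomials may be replaced in the limit by indicators. Applying the same argument to (10) and to the identity $\mu_T(s^2)=S_T$, we get, almost surely,
$$\bar S_0\ge1/\Gamma',\qquad \mathbb E\big[(\bar S_{i+1}-\bar S_i)^4\mid\bar S_i\big]\le C_2\theta^2\bar S_i^4,$$
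$$\mathbb E[Z^2\mid Z',\bar S_l]=\bar S_l,\qquad \mathbb E[Z^4\mid Z',\bar S_l]\le C_1\bar S_l^2.$$
Also, (11) gives $\mathbb E(Z-Z')^2\le Ce^{-T}$.

**Step 4: exclude an atom.** The first line implies $\Pr[\bar S_i>0,\ \bar S_{i+1}=0]\le C_2\theta^2$. Hence $\Pr[\bar S_l=0]\le C_2T\theta$.

On $\{\bar S_l>0\}$, the second line and Cauchy–Schwarz give $\Pr[Z\ne0\mid Z',\bar S_l]\ge1/C_1$. Splitting according to whether $|Z'|\le\zeta$, we find for every $\zeta>0$ that
$$\rho'(\{0\})\le C_2T\theta+(1-1/C_1)\,\rho'([-2\zeta,2\zeta])+2Ce^{-T}/\zeta^2.$$
Let $\theta\to0$, then $T\to\infty$, then $\zeta\to0$. This gives $\rho'(\{0\})\le(1-1/C_1)\rho'(\{0\})$, so the atom has mass zero.

The conclusion is uniform: $\sup_\rho\rho([-\zeta,\zeta])\to0$ as $\zeta\to0$. Indeed, by diagonalization, any sequence of limit laws has a subsequence converging in moments to a limit law. That law is determined by its moments, so convergence is also weak. A failure of uniformity would give it an atom at zero.

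**Step 5: choose the polynomials.** Choose continuous functions $\chi^+,\chi^-,\chi^0$ with values in $[0,1]$ such that:

- $\chi^+=0$ below $-\zeta$ and $\chi^+=1$ above $\zeta$;
- $\chi^-=1-\chi^+$;
- $\chi^0=1$ on $[-\zeta,\zeta]$ and $\chi^0=0$ outside $[-2\zeta,2\zeta]$.

For each such $\chi$ and each $\xi>0$, Bernstein's weighted approximation theorem [see Lubinsky, 2007] gives a polynomial $q$ with $|q-\chi|\le\xi\cosh(c_0y/r)$ on $\mathbb R$. Since $q-\chi$ grows polynomially, $|q-\chi|$ is also at most $2\xi$ times a sufficiently long Taylor polynomial of $\cosh(c_0y/r)$. Adding this bound to $q$ produces polynomials $Q^+,Q^-,Q^0$ with
$$\chi^\bullet\le Q^\bullet\le\chi^\bullet+3\xi e^{c_0|y|/r}.$$
Set
$$\Theta=\eta^{-1}\big[(Q^++Q^-)^r-1+2rQ^0\big].$$

By Step 4 and the exponential moment bound, sufficiently small $\zeta$ and $\xi$ give $\rho(\Theta)\le1/4$ for every limit law. If (b) failed for arbitrarily large even $k$, some limit law would have $\rho(\Theta)\ge1/2$. So (b) holds for all large even $k$. Fix such a $k\ge4$ that exceeds $r$ times the degree of each $Q^\bullet$.

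For (a), write $h=F(\mathrm{sgn}\,s_1,\dots,\mathrm{sgn}\,s_r)$, with $\mathrm{sgn}\,0=-1$. If $\nu(s_i^2)=0$, replace $s_i$ by the constant $-1$. This does not change $h$ on the affine hull of the support. Rescale so that every $\nu(s_i^2)=1$, and put
$$p=\sum_{z\in\{\pm\}^r}F(z)\prod_iQ^{z_i}(s_i)+\sum_iQ^0(s_i).$$
On that hull, $\big|h-\sum_zF(z)\prod_i\chi^{z_i}(s_i)\big|\le\sum_i\chi^0(s_i)$. The AM–GM inequality then gives
$$0\le p-h\le\prod_i(Q^++Q^-)(s_i)-1+2\sum_iQ^0(s_i)\le\frac\eta r\sum_i\Theta(s_i).$$
Regularity yields the error bound. On $E_\nu$ we have $s_i^2\le(d+1)/\eta$, so $p\le C_0d^k$. ∎

### A.3 PROOF OF LEMMA 4.2

A degree-$2k$ pseudo-expectation defines a Euclidean seminorm $\|A\|^2=\tilde{\mathbb E}A^2$ on polynomials of degree at most $k$. Coordinates are obtained by factoring its moment matrix. For $j\le k$, the map $x\mapsto s(x)^j$ is thus a vector-valued polynomial in $x$.

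Let $\hat G$ be $\tau$-faithful to $G$, and let $a:X\to[0,1]$. Applying faithfulness coordinatewise and then Cauchy–Schwarz gives
$$\|\hat G(as^j)-G(s^j)\|\le\Big(\tau+\sqrt{2\hat G(1-a)}\Big)\,G(\|s^j\|^2)^{1/2}.\tag{14}$$
By (9), there is a constant $c\in(0,1]$ with $G(s^k)^2\succeq G(s^2)^k\succeq c\,G(s^{2k})$. Hence $\|G(s^k)\|^2\ge c\,G(\|s^k\|^2)$. Taking $\tau\le\sqrt c/4$, we conclude that
$$\hat G(1-a)\le\frac c{32}\quad\Longrightarrow\quad\|\hat G(as^k)\|^2\ge\frac c4\,G(\|s^k\|^2)\ge\frac c8\,\hat G(\|s^k\|^2).\tag{15}$$

For a distribution $\nu$ on $X$, write $s=\sum_iz_i\ell_i$ in an orthonormal affine basis, so that $\nu(s^2)=|z|^2$. Call a degree-$2k$ pseudo-expectation *$\nu$-unit* if it satisfies the constraint $|z|^2=1$. These form a spectrahedron of size $d^{O(k)}$, which contains evaluation at every real unit vector.

**Stage 1: filter.** Put $c'=c^2/256$, $\theta=c'/8$ and $L=\theta^{-k}$. Start with $a_0\equiv1$.

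In round $t$, stop if $a_t\equiv0$. Otherwise let $\nu_t=a_t\lambda/\lambda(a_t)$. By semidefinite programming, do one of the following:

- certify that every $\nu_t$-unit pseudo-expectation has $\tilde{\mathbb E}\,\nu_t(s^{2k})\le L+1$, and stop;
- find one, $\tilde{\mathbb E}_t$, whose value exceeds $L$.

We first try the uniform measure on the sphere. If its value is at most $L$, then $\nu_t\big((\sum_i\ell_i^2)^k\big)\le L(d+1)^k$. All programs that we actually solve therefore have polynomially bounded coefficients and need only constant accuracy.

If the filter continues, let $\|\cdot\|_t$ be the seminorm of $\tilde{\mathbb E}_t$ and set
$$\kappa_t^{-1}=\max_{x:\,a_t(x)>0}\|s(x)^k\|_t^2,\qquad a_{t+1}=a_t\big(1-\kappa_t\|s^k\|_t^2\big).$$
Each round sets another weight to zero, so there are at most $N$ updates. Let $a$ be the final weights, and define
$$v_1(x)=\bigoplus_t\sqrt{\kappa_t}\;a_t(x)\,s(x)^k,$$
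with seminorm $\|\cdot\|_t$ in block $t$. Then $\|v_1\|^2=\sum_ta_t(a_t-a_{t+1})\le1$.

In each updating round, use $\nu_t(s^k)^2\preceq\nu_t(s^2)\nu_t(s^{2k-2})$ and $y^{2k-2}\le\theta y^{2k}+\theta L$ to get
$$\|\nu_t(s^k)\|_t^2\le\tilde{\mathbb E}_t\,\nu_t(s^{2k-2})\le2\theta\,\nu_t(\|s^k\|_t^2).$$
Thus $\kappa_t\|\lambda(a_ts^k)\|_t^2\le2\theta\,\lambda(a_t-a_{t+1})$. Summing over rounds,
$$\|\lambda(v_1)\|^2\le2\theta\,\lambda(1-a).\tag{16}$$

For a faithful $\hat G$, as long as $\hat G(1-a_t)\le c/32$, inequality (15) gives
$$\kappa_t\|\hat G(a_ts^k)\|_t^2\ge\frac c8\,\hat G(a_t-a_{t+1}).$$
Summing over these rounds,
$$\|\hat G(v_1)\|^2\ge\frac c8\min\Big\{\frac c{32},\hat G(1-a)\Big\}\ge c'\,\hat G(1-a).\tag{17}$$

**Stage 2: test regularity.** If $a\equiv0$, set $v_2=0$. Otherwise let $\nu=a\lambda/\lambda(a)$, and find a $\nu$-unit $\tilde{\mathbb E}$ that maximizes $\tilde{\mathbb E}\,\nu(\Theta(s))$ to within $1/4$.

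If its value is at most $3/4$ and $\lambda(1-a)\le\eta/2$, return $\nu$. It is regular and satisfies $\nu\le2\lambda$ and $\|\nu-\lambda\|_1\le\eta$.

If not, use the seminorm of this $\tilde{\mathbb E}$ to define
$$H=\sum_{j=0}^k\|s^j\|^2,\qquad b=a\,\mathbf 1[H\le1/\tau],\qquad v_2=\sqrt\tau\;b\,(s^j)_{j=0}^k.$$
The filter's stopping condition gives $\nu(H)=O(1)$. Whenever $\nu$ is not returned, return $v=(v_1,a,v_2)/2$, which has norm at most one.

**Correctness of $v$.** Suppose a faithful $\hat G$ has $\|\hat G(v)-\lambda(v)\|<\tau/2$. The means of each of $v_1,a,v_2$ then differ by at most $\tau$. All implicit constants below are independent of $\tau$.

With $\Delta=\hat G(1-a)$, inequalities (16) and (17) give
$$c'\Delta\le2\tau^2+4\theta(\Delta+\tau).$$
Since $4\theta=c'/2$, both $\Delta$ and $\lambda(1-a)$ are $O(\tau)$. In particular, $a\not\equiv0$ when $\tau$ is small.

Markov's inequality gives $\lambda(1-b)=O(\tau)$. Cauchy–Schwarz and $\nu(H)=O(1)$ then give $\|\lambda(bs^j)-\nu(s^j)\|=O(\sqrt\tau)$. Using the agreement on $v_2$,
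$$\|\hat G(bs^j)-\nu(s^j)\|=O(\sqrt\tau)\qquad(0\le j\le k).$$

For $j=0$, this says $\hat G(1-b)=O(\sqrt\tau)$. For $j=k$, it gives $\|\hat G(bs^k)\|=O(1)$, so $G(\|s^k\|^2)=O(1)$ by (15). Since $y^{2j}\le1+y^{2k}$, the same bound holds for all lower powers. Now (14) yields
$$\|G(s^j)-\nu(s^j)\|=O(\tau^{1/4})\qquad(0\le j\le k).\tag{18}$$

In particular, $\|G(s^2)-1\|=O(\tau^{1/4})$. For $i<k/2$, inequality (9) gives $\|G(s^2)^i\|^2\le\tilde{\mathbb E}\,G(s^{4i})=O(1)$. Factoring $G(s^2)^j-1$ and applying Cauchy–Schwarz shows
$$\big|\tilde{\mathbb E}[G(s^2)^j]-1\big|=O(\tau^{1/4})\qquad(j\le k/2).$$

For a sufficiently small constant $\tau$, Lemma 4.1(b) applies. Together with (18), it gives
$$\tilde{\mathbb E}\,\nu(\Theta(s))\le\tfrac12+O(\tau^{1/4})\le\tfrac34.$$
We also have $\lambda(1-a)\le\eta/2$. The procedure would therefore have returned $\nu$, a contradiction. ∎

### A.4 PROOF OF LEMMA 4.3

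Set $\sigma=\min\{\eta,\tau^2/160\}$ and $T_0=\lfloor2\ln(1/\gamma)/\sigma^2\rfloor+1$. A trial starts from $\lambda=U$ and makes at most $T_0$ steps of the following kind.

1. If $\lambda(\varphi)<t-\eta$, set $\psi=\varphi$.
2. Otherwise run Probe. If it returns $\nu$, output $\nu$ and stop. If it returns $v$, draw a standard Gaussian vector $\omega$ and let $\psi$ be $(\tau/40)\langle\omega,v\rangle$ clipped to $[-1,1]$.
3. Replace $\lambda$ by the distribution proportional to $e^{\sigma\psi}\lambda$.

Any output is regular, has $\nu(\varphi)\ge t-2\eta$, and satisfies $\nu\le BU$ for $B=2e^{2\sigma T_0}=\gamma^{-O(1)}$.

Let $\hat G$ be as in the statement. Call an update *good* if $\hat G(\psi)-\lambda(\psi)\ge\sigma$. An update from case 1 is always good.

In case 2, $\langle\omega,\hat G(v)-\lambda(v)\rangle\ge\tau/2$ with probability at least $0.15$. Clipping a number $y$ at $\pm40/\tau$ changes it by at most $\tau y^2/160$. The expected total clipping error under $\hat G+\lambda$ is therefore at most $\tau/80$. It exceeds $\tau/4$ with probability at most $0.05$. So, conditionally on the past, the update is good with probability at least $0.1$.

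By Hoeffding's lemma, a good update changes $\mathrm{KL}(\hat G\|\lambda)$ by
$$-\sigma\hat G(\psi)+\ln\lambda(e^{\sigma\psi})\le-\sigma^2/2.$$
The initial divergence is at most $\ln(1/\gamma)$, so $T_0$ consecutive good updates are impossible. A trial therefore produces an output with probability at least $10^{-T_0}=\gamma^{O(1)}$. Run $\lceil10^{T_0}\ln(1/\delta)\rceil$ independent trials, and fail if none produces an output. ∎

### A.5 PROOF OF LEMMA 4.4

Draw lists $X$ and $X'$ of $N$ source and target points, with uniform distributions $U$ and $U'$. Here $N$ is a sufficiently large polynomial in $d,K,1/\beta,1/\delta$. Put $\gamma=\eta\beta/(2K)$, take $B$ from Lemma 4.3, and set
$$\mathcal B=\{g\in[0,1]^X:\ U(g)\le(1+\eta)\beta\},\qquad J=\lceil B/\eta^2\rceil,\qquad D=B/\eta.$$

Starting with $g_1=0$, do the following for $j=1,\dots,J$. Run Search with score $f-g_j$, threshold $10\eta$ and confidence parameter $\delta/(2J)$. If it fails, return PASS. Otherwise call its output $\nu_j$ and set
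$$g_{j+1}=\mathrm{Proj}_{\mathcal B}\Big(g_j+\frac\eta B\,\frac{d\nu_j}{dU}\Big),$$
with projection in $L^2(U)$. If all calls succeed, we construct $\phi$ in Step 3.

**Step 1: a violation prevents PASS.** Suppose some $M=\sum_i\pi_iG_i\in\mathcal M_{K,\Gamma}$ has $M(f)>u_\beta(M)+\varepsilon$. Fix this $M$ before drawing the samples.

Let $m$ and $p_{\mathcal S}$ be densities of $M$ and $P_{\mathcal S}$ with respect to a common measure. The Neyman–Pearson test of size $\beta$ has a finite threshold $\Lambda\ge0$, and its power is
$$u_\beta(M)=\Lambda\beta+\int(m-\Lambda p_{\mathcal S})_+.$$
In particular, $\Lambda\le1/\beta$. With $\omega=\min\{1,\Lambda p_{\mathcal S}/m\}$, we have
$$\omega M\le\Lambda P_{\mathcal S},\qquad M(\omega f)>\Lambda\beta+\varepsilon.$$

Write $c_i=\pi_iG_i(\omega)$. Discard the indices with $G_i(\omega)<\eta$ or $c_i<\eta/K$. Their total weight is at most $2\eta$. For the remaining indices, $G_i'=\omega G_i/G_i(\omega)$ is $\Gamma'$-tame, and
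$$\sum_ic_i\le1,\qquad\sum_ic_iG_i'\le\Lambda P_{\mathcal S},\qquad\sum_ic_iG_i'(f)>\Lambda\beta+18\eta.$$

We may thus regard each source point as drawn from $G_i'$ with probability $c_i/\Lambda\ge\eta\beta/K$, and otherwise from a remainder distribution. Let $N_i$ count the points from $G_i'$. Let $\hat G_i$ be their empirical distribution, and put $\hat c_i=\Lambda N_i/N$.

By concentration and Lemma A.3, with probability at least $1-\delta/4$ the following hold for all remaining $i$:
$$|\hat c_i-c_i|\le\eta c_i,\qquad|\hat G_i(f)-G_i'(f)|\le\eta,\qquad\hat G_i\text{ is }\tau\text{-faithful}.$$
Then $\hat G_i\le U/\gamma$ and $\sum_i\hat c_i\hat G_i\le\Lambda U$. For every $g\in\mathcal B$,
$$\sum_i\hat c_i\hat G_i(f-g)\ge(\Lambda\beta+16\eta)-\Lambda(1+\eta)\beta\ge15\eta.$$
Since $\sum_i\hat c_i\le3/2$, some $i$ has $\hat G_i(f-g)\ge10\eta$.

This holds for all $g\in\mathcal B$ simultaneously, including the adaptively chosen $g_j$. By Lemma 4.3, all $J$ calls succeed except with further probability $\delta/2$.

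**Step 2: the reweightings separate $f$ from $h$.** Now suppose all calls succeed, whether or not a violation exists. Then $\nu_j(f-g_j)\ge8\eta$ for every $j$. With probability at least $1-\delta/8$, the restriction of $h$ to $X$ belongs to $\mathcal B$.

The squared $L^2(U)$ norm of $d\nu_j/dU$ is at most $B$. The online gradient inequality [Zinkevich, 2003] therefore reads
$$\|g_{j+1}-h\|^2\le\|g_j-h\|^2-\frac{2\eta}B\,\nu_j(h-g_j)+\frac{\eta^2}B.$$
Summing gives $J^{-1}\sum_j\nu_j(h-g_j)\le\eta$. Hence
$$\frac1J\sum_j\nu_j(f-h)\ge7\eta.\tag{19}$$

**Step 3: extend beyond the sample.** Let $\hat\Pi=(1-\eta)U'+\eta U$. Fix $j$, and abbreviate $\nu=\nu_j$ and $E=E_\nu$. Define
$$\phi^0=\mathbf 1_E\,\frac{d\nu}{d\hat\Pi}\in[0,D],\qquad\mathcal V=\{\mathbf 1_E\,(q+bf):\ \deg q\le k,\ b\in\mathbb R\}.$$
Let $\Psi(0)=0$, and let $\Psi'(y)$ be $y$ clipped to $[0,D]$. On $\mathcal V$, equipped with the $L^2(\hat\Pi)$ seminorm, consider
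$$\mathcal L(q)=\hat\Pi\big(\Psi(q)-\phi^0q\big).$$
This function is convex and $1$-smooth. It vanishes at zero and is at least $-\hat\Pi((\phi^0)^2)/2\ge-D/2$.

Put $\xi=\eta/(C_0d^k)$. Gradient descent, here the GLMtron iteration of Kakade et al. [2011], finds within $D/\xi^2+1$ steps a point $q_j$ with gradient norm at most $\xi$. The function $\phi_j=\Psi'(q_j)$ takes values in $[0,D]$, vanishes outside $E$, and satisfies
$$\big|\hat\Pi\big((\phi_j-\phi^0)q\big)\big|\le\xi\,\|q\|_{L^2(\hat\Pi)}\qquad(q\in\mathcal V).$$

Take $q=\mathbf 1_E(f-p)$, with $p$ from Lemma 4.1(a). Then $|q|\le C_0d^k$, and
$$\hat\Pi\big(\phi_j(f-h)\big)\ge\hat\Pi(\phi_jq)\ge\nu\big(\mathbf 1_E(f-p)\big)-\eta\ge\nu(f-h)-3\eta.$$
Return $\phi=J^{-1}\sum_j\phi_j$. By (19), $\hat\Pi(\phi(f-h))\ge4\eta$.

**Step 4: generalize.** The functions $f$ and $h$ were fixed before sampling. Each $\phi_j$ is a clipped element of a fixed vector space of dimension $O(d^k)$, multiplied by the indicator of a set defined by two quadratic inequalities. This class has pseudo-dimension $\mathrm{poly}(d)$ and is bounded by $D$. Multiplication by $f-h$ does not increase its covering numbers.

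Uniform convergence on the two samples therefore gives, with probability at least $1-\delta/8$,
$$\big|(\Pi-\hat\Pi)\big(\phi_j(f-h)\big)\big|\le\eta\qquad\text{for all }j.$$
So $\Pi(\phi(f-h))\ge3\eta\ge\eta$. The failure probabilities sum to at most $\delta$. ∎

### A.6 PROOF OF THEOREM 3.2

Fix $h\in\mathcal H_r$ with $P_{\mathcal S}(h)\le\beta$ and $P_{\mathcal T}(h)\ge\mathrm{opt}_\beta-\eta$. Each audit uses fresh samples, so all audits satisfy Lemma 4.4 with probability at least $1-\delta/2$. On this event, every recorded detector satisfies (5).

Suppose no recorded detector has $\Pi(f_t)>\Pi(h)-\eta$. Then every update is the clipping of $f_t-\theta\psi_t$ to $[0,1]$, where
$$|\psi_t|\le D,\qquad\Pi\big(\psi_t(f_t-h)\big)\ge\eta.$$
Here $\psi_t=-1$ after PASS and $\psi_t=\phi$ otherwise. Clipping does not increase the distance to $h$, so
$$\Pi\big((f_{t+1}-h)^2\big)\le\Pi\big((f_t-h)^2\big)-\eta^2/D^2.$$
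The initial value is at most one, so this cannot hold for $T$ steps.

Some recorded detector therefore has $\Pi(f_t)>\Pi(h)-\eta$. Since $\Pi$ and $P_{\mathcal T}$ differ by at most $\eta$ on any detector, its recall is at least $\mathrm{opt}_\beta-4\eta$. A fresh target sample of size $O(\eta^{-2}\log(T/\delta))$ estimates all recorded recalls within $\eta$, with probability at least $1-\delta/2$. The selected detector has recall at least $\mathrm{opt}_\beta-6\eta$, which proves (4).

Finally, $T$, $J$, $N$ and $D$ are polynomially bounded. The value $f_{t+1}(x)$ is computed from $x$ and $f_t(x)$ using at most $J$ stored polynomials and ellipsoids. Evaluating the detectors in order therefore takes polynomial time, and so does the whole algorithm. ∎
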